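# From Root-n Consistency to Efficiency by Resampling and Extrapolation: Smooth Parameters on Compact Subsets of Flat Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider i.i.d. models that are flat, meaning open sets of densities, bounded away from $0$ and $\infty$, in a normed affine space. The parameter is smooth to all orders and has a continuous influence function. We show that if it can be estimated at rate $n^{-1/2}$ locally uniformly, then the information bound is attained. This holds uniformly on any compact set where the density can be estimated at some polynomial rate, in a norm that controls the derivatives of the parameter. The initial estimate needs no limit law, expansion or bias condition. We resample it, $m=o(n)$ observations at a time and with signed weights, and then extrapolate. In Hölder classes, every such parameter consequently has one critical smoothness. Above it efficient estimation is possible, and below it uniform $\sqrt n$ consistency is not. Examples show that flatness, compactness and smoothness cannot be dropped.

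*Key words and phrases:* Efficiency, extrapolation, information bound, $m$ out of $n$ bootstrap, nonlinear functional, $U$ statistic.

## 1. Introduction

Resampling $m=o(n)$ observations is valid under very weak conditions (Politis and Romano (1994)), but it usually loses accuracy. Bickel, Götze and van Zwet (1997), building on Bickel and Yahav (1988), recover full efficiency by extrapolating in $m$. Their remedy needs an expansion in powers of $m^{-1/2}$ with regularly estimable coefficients. Suppose instead that all we know about an estimate is the order of its error. Can resampling and extrapolation still make it efficient?

In a regular parametric model, one Newton step from a $\sqrt n$ consistent estimate is enough (Le Cam (1956)). In infinite dimensions an efficient estimate need not exist, even when the information is positive (Ritov and Bickel (1990)). The extensions of Le Cam's argument by Bickel (1982), Schick (1986) and Klaassen (1987) rest on a second ingredient, an estimated influence function with bias $o(n^{-1/2})$. For nonlinear parameters, finding one is the whole difficulty. The usual sufficient condition is that the density be estimable at rate $o(n^{-1/4})$.

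Beyond that condition, progress has come one class of parameters at a time. See Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996), Laurent (1996), and the higher order influence functions of Robins et al. (2008) and Liu et al. (2017). Where both thresholds have been computed, the smoothness needed for efficiency is the same as that needed for the rate $n^{-1/2}$. We know of no general explanation. Nemirovski (2000) and Koltchinskii (2022) give thresholds that are sharp for the hardest parameter in a class, rather than for a given one. Donoho and Liu (1991) characterize rates, but not efficiency, through testing.

In this paper, for flat models and smooth parameters with a continuous influence function,

- We show that locally uniform $\sqrt n$ consistency implies efficiency on every compact set where the density can be estimated at a polynomial rate, however slow.
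- When all compact sets have this property, we give a necessary and sufficient condition, in terms of the model and parameter alone, for the information bound to be attainable on each of them. The only obstruction is a pair of indistinguishable mixtures of the kind used by Bickel and Ritov.
- We show that in Hölder classes of positive densities the two thresholds always coincide.

The idea is as follows. Let $g$ be a pilot estimate of the true density $f$. The bias of the one-step estimate is of second order in $f-g$. We move away from the pilot, to $g+t(f-g)$ with $t$ large, which multiplies this bias by about $t^2$. We have no sample from that density. However, for estimating expectations, $n$ observations from $f$ are as good as about $n/t^2$ observations from it. So the error of the given estimate is multiplied only by $t$, and scaling back leaves an error of order $1/(t\sqrt n)$.

Ordinary averages over subsamples are known to reduce variance, but they call for assumptions on the bias. See Bühlmann and Yu (2002), Banerjee, Durot and Sen (2019) and Politis (2021). Our signed weights are those which undo a known contamination, as in randomized response (Warner (1965)). Exaggerating an error in order to extrapolate it away goes back to Cook and Stefanski (1994), and rescaled perturbations of the empirical distribution appear in Hong and Li (2020).

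Section 2 gives the framework and examples. Section 3 introduces the resampling scheme and section 4 the extrapolation. The main theorem is in section 5, together with a version for covariates whose law is unknown. Section 6 treats Hölder classes, and section 7 shows what happens when the conditions fail. Some routine proofs are in the appendix.

## 2. Flat models and the information bound

We observe $X_1,\dots,X_n$ i.i.d. from a distribution $F$ with density $f$ with respect to a probability measure $\mu$. Let $(\mathbb B,\|\cdot\|)$ be a normed space of bounded measurable functions $h$ with $\int h\,d\mu=0$ and $\sup|h|\le C\|h\|$. Throughout, $C$ denotes constants that may change from line to line.

A *flat model* is an open subset $\mathcal F$ of $1+\mathbb B$ whose members satisfy $\inf f>0$. Neighbourhoods and compactness refer to $\|\cdot\|$. We wish to estimate a real parameter $\theta(f)$. Vector parameters can be treated one coordinate at a time.

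We also fix a second norm $\|\cdot\|_w\le C\|\cdot\|$ on $\mathbb B$, possibly the same one. Our conditions, in which $k\ge1$ is an integer, are these.

**A.** For each $f\in\mathcal F$ there is a $\psi_f$ in the $L_2(F)$ closure of $\{h/f:h\in\mathbb B\}$ such that

$$\frac{d}{dt}\theta(f+th)\Big|_{t=0}=\int\psi_f\,h\,d\mu,\qquad h\in\mathbb B. \tag{2.1}$$

The map $f\to\psi_f$ is continuous from $\mathcal F$ to $L_2(\mu)$.

**B$_k$.** The parameter is $k+1$ times differentiable along lines. Each point of $\mathcal F$ has a neighbourhood $U$ such that the derivative of order $k+1$ of $\theta(f+th)$ at $t=0$ is bounded in absolute value by $C\|h\|_w^{k+1}$, for all $f\in U$ and $h\in\mathbb B$.

**C$_k$** (for a compact set $K\subset\mathcal F$). There are estimates $\hat f_n$ with $\|\hat f_n-f\|_w=o_P(n^{-1/(2k+2)})$ uniformly in $f\in K$.

Under A, $\theta$ is continuous, $\int\psi_ff\,d\mu=0$, and $\psi_f$ is the efficient influence function in the sense of Bickel, Klaassen, Ritov and Wellner (1993). Conditions B$_1$ and C$_1$ are the classical ones. If B$_k$ holds for every $k$, any polynomial rate for $\hat f_n$ will do.

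We call $\tilde\theta_n$ *efficient on* a set $K$ if, uniformly in $f\in K$,

$$\tilde\theta_n=\theta(f)+\frac1n\sum_{i=1}^n\psi_f(X_i)+o_P(n^{-1/2}). \tag{2.2}$$

We call $\hat\theta_n$ *uniformly $\sqrt n$ consistent on* $K$ if $\sqrt n(\hat\theta_n-\theta(f))=O_P(1)$ uniformly in $f\in K$.

### 2.1. Examples

**Example 1** *Smoothness classes:* Let $\mu$ be Lebesgue measure on the $d$ dimensional torus and $\|\cdot\|_s$ the Hölder norm of order $s$. For integer $s\ge1$ we require the derivatives of order $s-1$ to be Lipschitz, and $\|\cdot\|_0$ is the supremum norm on continuous functions. The set $\mathcal F^s$ of positive densities with $\|f\|_s<\infty$ is flat. Put

$$\mathcal F^s(M)=\{f\in\mathcal F^s:\|f\|_s\le M,\ f\ge1/M\}.$$

If $0\le s<s'$, then $\mathcal F^{s'}(M)$ is compact in $\mathcal F^s$. Moreover there are estimates $\hat f_n$, each taking finitely many values in $\mathcal F^{s'}(M)$, such that for every $\epsilon>0$

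$$\sup_{f\in\mathcal F^{s'}(M)}P_f\big[\|\hat f_n-f\|_s>n^{-a+\epsilon}\big]=O(n^{-2}),\qquad a=\frac{s'-s}{2s'+d}. \tag{2.3}$$

This standard fact is recalled in the appendix. Hence every compact subset of $\mathcal F^{s'}$ satisfies C$_k$ for large $k$, with $\|\cdot\|_w=\|\cdot\|_s$.

Anisotropic Hölder norms and weighted $\ell_1$ norms of Fourier coefficients also give flat models. Linear restrictions, such as symmetry or known marginals, only make $\mathbb B$ smaller. □

**Example 2** *Parameters:* If $\phi$ is smooth, then $\int\phi(x,f(x),\dots,D^qf(x))\,dx$ satisfies A and every B$_k$ on $\mathcal F^{2q}$, with both norms equal to $\|\cdot\|_{2q}$. Entropy and Fisher information are of this form. The conditions do not require $\theta$ to be an integral. For instance, the lowest eigenvalue of $-\nabla^2+f$ is analytic in $f$ and satisfies them on $\mathcal F^0$. □

### 2.2. The obstacle

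Let $g\in\mathcal F$ be a pilot estimate computed from other data. The one-step estimate $\theta(g)+n^{-1}\sum\psi_g(X_i)$ has bias $-R$, where

$$R=\theta(f)-\theta(g)-\int\psi_g\,(f-g)\,d\mu. \tag{2.4}$$

If the pilot converges slowly, $R$ can be far larger than $n^{-1/2}$. A $\sqrt n$ consistent estimate $\hat\theta_n$ determines $R$ to within $O_P(n^{-1/2})$, whereas we need $o_P(n^{-1/2})$.

Averaging $\hat\theta_m$ over subsamples does not achieve this, since its bias may be of order $m^{-1/2}$. Nor can we extrapolate in $m$, since that bias need have no expansion. What does have an expansion is the parameter itself, along the ray from $g$ through $f$.

## 3. Resampling along a ray

Let $\Lambda$ be a known Markov kernel on the sample space. Put $F_0=\int\Lambda(x,\cdot)\,dF(x)$ and

$$F_t=F_0+t(F-F_0),\qquad t\ge0. \tag{3.1}$$

Except in section 5.1, $\Lambda(x,\cdot)$ will be the pilot distribution for every $x$, so that $F_t$ has density $g+t(f-g)$.

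Replace each observation $x$ by the signed measure

$$\nu_x=t\,\delta_x+(1-t)\Lambda(x,\cdot).$$

It has total mass 1, and its average under $F$ is $F_t$. For a bounded symmetric statistic $u$ of $m$ observations, define

$$J_m(t)=\binom nm^{-1}\sum_{i_1<\dots<i_m}\int u\ d\nu_{X_{i_1}}\cdots d\nu_{X_{i_m}}. \tag{3.2}$$

For $t=1$ this is the $\binom nm$ bootstrap. For $t>1$ the product measure in (3.2) can have total variation $(2t-1)^m$, so a single term may have enormous variance. Averaging over all subsamples removes it, provided that $m$ is small enough.

**Theorem 1:** *Suppose $t\ge1$, $F_{2t}$ is a probability measure, and $8t^2m\le n$. Then $F_t$ is a probability measure and*

$$E_FJ_m(t)=E_{F_t}u,\qquad \mathrm{Var}_FJ_m(t)\le\frac{8t^2m}{n}\,\mathrm{Var}_{F_t}u. \tag{3.3}$$

**Proof:** We have

$$F_t=\tfrac12F_0+\tfrac12F_{2t}=\frac{t}{2t-1}F+\frac{t-1}{2t-1}F_{2t}.$$

Hence $F_0\le2F_t$ and $F\le2F_t$.

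For bounded $v$ put $Qv(x)=\int v\,d\nu_x$. Then $Q1=1$ and $\int Qv\,dF=\int v\,dF_t$. By Jensen's inequality for $\Lambda$,

$$\|Qv\|_{L_2(F)}\le t\|v\|_{L_2(F)}+(t-1)\|v\|_{L_2(F_0)}\le\sqrt8\,t\,\|v\|_{L_2(F_t)}. \tag{3.4}$$

Take the Hoeffding (1948) decomposition of $u$ under $F_t$,

$$u=E_{F_t}u+\sum_{l=1}^m\ \sum_{|S|=l}u_l(x_S).$$

Here $S\subset\{1,\dots,m\}$. Each $u_l$ is bounded and symmetric, and integrates to 0 under $F_t$ in each argument.

The kernel of the $U$ statistic (3.2) is obtained by applying $Q$ in every argument of $u$. Since $Q1=1$, it equals

$$E_{F_t}u+\sum_{l=1}^m\ \sum_{|S|=l}v_l(x_S),\qquad v_l=Q^{\otimes l}u_l.$$

Each $v_l$ integrates to 0 under $F$ in each argument. So this is the Hoeffding decomposition of the kernel under $F$, which proves the first claim.

Applying (3.4) to one argument at a time gives $E_Fv_l^2\le(8t^2)^lE_{F_t}u_l^2$. Since $\binom ml/\binom nl\le(m/n)^l$,

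$$\mathrm{Var}_FJ_m(t)=\sum_{l=1}^m\binom ml^2\binom nl^{-1}E_Fv_l^2\le\sum_{l=1}^m\Big(\frac{8t^2m}{n}\Big)^l\binom mlE_{F_t}u_l^2 .$$

Finally, $8t^2m/n\le1$ and $\sum_l\binom mlE_{F_t}u_l^2=\mathrm{Var}_{F_t}u$. □

**Note:** For $t=1$ this is, up to the constant, the variance bound behind theorem 1 of Bickel, Götze and van Zwet (1997). As there, no smoothness is asked of the statistic.

## 4. Estimating the remainder: extrapolation

Write $\vartheta(t)=\theta(F_t)$ and

$$R=\vartheta(1)-\vartheta(0)-\vartheta'(0).$$

When $F_0$ is the pilot distribution, this is (2.4).

Fix $k\ge1$ and $T\ge1$, and put

$$t^*=2(k+1)T,\qquad m=\Big\lfloor\frac{n}{8(k+1)^2T^2}\Big\rfloor. \tag{4.1}$$

Compute (3.2) with $u=\hat\theta_m$, a bounded symmetric estimate of $\theta$. Let $p$ be the polynomial of degree at most $k$ with $p(jT)=J_m(jT)$ for $j=1,\dots,k+1$. Our estimate of $R$ is

$$\hat R=p(1)-p(0)-p'(0). \tag{4.2}$$

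For example, if $k=2$ then $\hat R=\{J_m(T)-2J_m(2T)+J_m(3T)\}/(2T^2)$.

**Theorem 2:** *Suppose $m\ge1$ and that, for $0\le t\le t^*$, $F_t$ is a probability measure,*

$$E_{F_t}(\hat\theta_m-\vartheta(t))^2\le r_m^2\qquad\text{and}\qquad|\vartheta^{(k+1)}(t)|\le\Gamma .$$

*Then, with a constant $c_k$ depending only on $k$,*

$$\{E_F(\hat R-R)^2\}^{1/2}\le c_k\big(T^{-2}r_m+T^{k-1}\Gamma\big). \tag{4.3}$$

**Proof:** Theorem 1 applies at each $t=jT$. Thus $J_m(jT)$ has the same bias as $\hat\theta_m$ has under $F_{jT}$, and no larger variance, so

$$E_F\big(J_m(jT)-\vartheta(jT)\big)^2\le r_m^2. \tag{4.4}$$

Write $p(t)=\sum_{l=0}^k\alpha_l(t/T)^l$. The $\alpha_l$ are linear combinations of the values $p(jT)$, with coefficients depending only on $k$. Also $p(1)-p(0)-p'(0)=\sum_{l\ge2}\alpha_lT^{-l}$. Hence

$$\hat R=\sum_{j=1}^{k+1}w_jJ_m(jT),\qquad\sum_j|w_j|\le c_kT^{-2}. \tag{4.5}$$

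By construction, $\sum_jw_jP(jT)=P(1)-P(0)-P'(0)$ for every polynomial $P$ of degree at most $k$.

Take for $P$ the Taylor polynomial of $\vartheta$ at 0, and put $\zeta=\vartheta-P$. Then $|\zeta(t)|\le\Gamma t^{k+1}$ and

$$\sum_jw_j\vartheta(jT)-R=\sum_jw_j\zeta(jT)-\zeta(1).$$

By (4.5) the right side is at most a multiple of $T^{k-1}\Gamma$ in absolute value. Now (4.3) follows from (4.4), (4.5) and Minkowski's inequality. □

If $r_m=O(m^{-1/2})$, the first term of (4.3) is $O(T^{-1}n^{-1/2})$. Resampling loses a factor $T$ and extrapolation gains a factor $T^2$.

## 5. Efficiency

Here is the procedure. Split the sample into halves, of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Compute a pilot $g$ from the first half. From the second half, with $n_2$ in place of $n$ in (3.2) and (4.1), compute

$$\tilde\theta^{(2)}=\theta(g)+\frac1{n_2}\sum_{i>n_1}\psi_g(X_i)+\hat R .$$

Define $\tilde\theta^{(1)}$ by exchanging the halves, as in Schick (1986), and put

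$$\tilde\theta_n=\big(n_1\tilde\theta^{(1)}+n_2\tilde\theta^{(2)}\big)/n. \tag{5.1}$$

We compare three properties of $\theta$. Each is to hold on some neighbourhood $U$ of every point of $\mathcal F$.

(a) Some estimate is uniformly $\sqrt n$ consistent on $U$.

(b) Some estimate satisfies $\sup_n\sup_{f\in U}nE_f(\hat\theta_n-\theta(f))^2<\infty$.

(c) There is an $L<\infty$ with the following property. For every $n$ and every real $c$, if $P_0$ is a finite mixture of laws $F^n$ with $f\in U$ and $\theta(f)\le c$, and $P_1$ is a finite mixture of laws $F^n$ with $f\in U$ and $\theta(f)\ge c+Ln^{-1/2}$, then $\sup_E|P_0(E)-P_1(E)|\ge3/4$.

**Theorem 3:** *Let $\mathcal F$ be a flat model and suppose A holds.*

*(i) Properties (a), (b) and (c) are equivalent.*

*(ii) Suppose they hold. Let $K\subset\mathcal F$ be compact, and suppose B$_k$ and C$_k$ hold for some $k$. Then (5.1), with a suitable sequence $T=T_n\to\infty$, is efficient on $K$.*

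*(iii) Conversely, if for every compact $K\subset\mathcal F$ some estimate is efficient on $K$, then (a), (b) and (c) hold.*

Thus, when B$_k$ and C$_k$ hold with some $k$ for each compact set, (c) is necessary and sufficient for the information bound to be attainable on all of them.

**Proof:** We begin with (ii), using property (b).

Cover $K$ by finitely many open balls in $\mathcal F$ on each of which $\theta$ is bounded and the bounds in (b) and B$_k$ hold. Truncation and symmetrization do not increase the mean squared error, so we may take the corresponding estimates to be bounded and symmetric. By compactness there is an $\eta>0$ such that, for each $g\in K$, the ball of radius $\eta$ about $g$ lies in one of these balls. Call it $U(g)$. We use the estimate attached to $U(g)$ in forming $\hat R$.

Replace the estimate in C$_k$ by the nearest point, in $\|\cdot\|_w$, of a finite $n^{-1}$ net of $K$. This preserves C$_k$. The identity map from $(K,\|\cdot\|)$ to $(K,\|\cdot\|_w)$ is a continuous bijection on a compact set, so its inverse is uniformly continuous. Hence there are constants $\delta_n\to0$ such that the pilot $g$ satisfies

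$$\|g-f\|\le\delta_n,\qquad\|g-f\|_w^{k+1}\le\delta_nn^{-1/2}, \tag{5.2}$$

with probability tending to 1 uniformly on $K$. Choose $T\to\infty$ so slowly that $T^k\delta_n\to0$ and $T^2/n\to0$.

Condition on the first half of the sample and suppose (5.2) holds. For large $n$ we have $t^*\delta_n<\eta$, so $g+t(f-g)\in U(g)$ for $0\le t\le t^*$. Theorem 2 therefore applies with

$$r_m\le Cm^{-1/2}\le CTn^{-1/2},\qquad\Gamma\le C\delta_nn^{-1/2}.$$

The conditional root mean square of $\hat R-R$ is then at most

$$C\big(T^{-1}+T^{k-1}\delta_n\big)n^{-1/2}=o(n^{-1/2}).$$

By (2.4), and because $\int\psi_gg\,d\mu=\int\psi_ff\,d\mu=0$,

$$\tilde\theta^{(2)}-\theta(f)-\frac1{n_2}\sum_{i>n_1}\psi_f(X_i)=(\hat R-R)+\frac1{n_2}\sum_{i>n_1}\big\{(\psi_g-\psi_f)(X_i)-E_f(\psi_g-\psi_f)\big\}. \tag{5.3}$$

The last term has conditional mean 0 and variance at most $Cn^{-1}\|\psi_g-\psi_f\|^2_{L_2(\mu)}$. This is $o(n^{-1})$ by (5.2) and the uniform continuity of $f\to\psi_f$ on $K$. All these bounds are uniform on $K$. The same argument applies to $\tilde\theta^{(1)}$, and (2.2) follows.

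We next prove (iii) and the implication from (a) to (c) together. Suppose (c) fails at $f$. Then for every large $i$ there are $n_i$, $c_i$ and two finite mixtures as in (c), at distance less than $3/4$, with $L=i$ and $U$ the ball of radius $1/i$ about $f$. Since $\theta$ is bounded near $f$, $n_i\to\infty$.

The supports of these mixtures for $i\ge i_0$, together with $f$, form a compact set $K$. Under the hypothesis of (iii), or under (a) if $i_0$ is large, some $\hat\theta_n$ is uniformly $\sqrt n$ consistent on $K$. The event $\{\hat\theta_{n_i}>c_i+\frac12in_i^{-1/2}\}$ then has probability tending to 0 under the first mixture and to 1 under the second. This is a contradiction.

Finally, (c) implies (b) by the lemma in the appendix, and (b) implies (a) by Chebyshev's inequality. □

**Note:** The family $\{\psi_f:f\in K\}$ is compact in $L_2(\mu)$, so the central limit theorem in (2.2) is uniform. Also $\hat\sigma^2=\int\psi_g^2g\,d\mu$ is uniformly consistent for the asymptotic variance. If that variance is positive on $K$, the intervals $\tilde\theta_n\pm z_{1-\alpha/2}\hat\sigma n^{-1/2}$ have coverage tending to $1-\alpha$ uniformly on $K$. No such statement need hold for the initial estimate, whose law may not even converge.

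Local uniformity in (a) is automatic outside a thin set. The category argument is of the kind used for the bootstrap by Putter and van Zwet (1996).

**Corollary:** *Suppose A holds, $\mathbb B$ is complete, and $\sqrt n(\hat\theta_n-\theta(f))=O_P(1)$ for each fixed $f\in\mathcal F$. Then (a), (b) and (c) hold on a dense open subset $\mathcal F'$ of $\mathcal F$. Consequently theorem 3(ii) applies to the compact subsets of $\mathcal F'$.*

**Proof:** Let $D_j$ be the set of $f$ with $P_f[\sqrt n|\hat\theta_n-\theta(f)|>j]\le1/8$ for all $n$. It is closed in $\mathcal F$, since $\theta$ is continuous and $f\to F^n$ is continuous in total variation. The $D_j$ cover $\mathcal F$. By Baire's theorem the union $\mathcal F'$ of their interiors is dense. On the interior of $D_j$, (c) holds with $L=3j$. □

### 5.1. Covariates with unknown law

Let $X=(V,Y)$. The law $H$ of $V$ lies in a dominated but otherwise arbitrary class. Given $V=v$, $Y$ has density $f(v,\cdot)$ with respect to $\mu$. Let $\mathbb B$ now consist of functions with $\int h(v,y)\,d\mu(y)=0$ for all $v$, and define $\mathcal F$ as before. We replace A by the orthogonality condition familiar from Chernozhukov et al. (2018).

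**A′.** There are functions $\chi_f$, not depending on $H$, such that $\theta(H,f)=E_{H,f}\chi_f(X)$ and the derivative of $\theta(H,f+th)$ at $t=0$ is $\iint\chi_fh\,dH\,d\mu$. The norm $\sup_H\|\cdot\|_{L_2(H\times\mu)}$ of $\chi_f$ is finite, and $f\to\chi_f$ is continuous in this norm.

Read B$_k$, C$_k$, (2.2), (a) and (b) as holding uniformly in $H$, with $\chi_f-\theta(H,f)$ in place of $\psi_f$. In (c), mix over pairs $(H,f)$. If the tangent space is unrestricted, $\chi_f-\theta(H,f)$ is the efficient influence function.

**Theorem 4:** *With these conventions theorem 3 holds under A′, with $\chi_g$ in place of $\theta(g)+\psi_g$ in the definition of $\tilde\theta_n$.*

**Proof:** Let $\Lambda$ keep $V$ and redraw $Y$ from $g(V,\cdot)$. Then $F_t$ is the law determined by $H$ and $g+t(f-g)$, and $\vartheta(0)+\vartheta'(0)=E_{H,f}\chi_g$. So (5.3) holds with $\chi_g-\chi_f$ in its last term. The rest of the proof is unchanged. □

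For instance, let treatment and outcome be binary, with their four conditional probabilities in a common Hölder class. The average treatment effect satisfies A′, with $\chi_f$ the augmented inverse probability weighted score. The procedure never estimates $H$.

## 6. The critical smoothness

We return to example 1. Suppose that for some $s_0\ge0$,

$$\theta\text{ satisfies A and every B}_k\text{ on }\mathcal F^{s_0},\text{ with both norms equal to }\|\cdot\|_{s_0}. \tag{6.1}$$

For $s>s_0$, let $\beta(s)$ be the supremum of those $b\le1/2$ such that, for every $M$, the minimax root mean squared error over $\mathcal F^s(M)$ is $O(n^{-b})$. This function is nonnegative and nondecreasing.

**Theorem 5:** *Suppose (6.1) holds. Then for $s_0<s<s'$,*

$$\beta(s')\ge\min\Big\{\frac12,\ \beta(s)+2\big(1-\beta(s)\big)\frac{s'-s}{2s'+d}\Big\}. \tag{6.2}$$

*Moreover, there is an $s^*\in[s_0,\,2s_0+d/2]$ with the following properties.*

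*(i) On $(s_0,s^*)$, $\beta$ is strictly increasing and less than $1/2$. For each such $s$ there is an $M$ such that no estimate is uniformly $\sqrt n$ consistent on $\mathcal F^s(M)$.*

*(ii) A single sequence of estimates is efficient on $\mathcal F^s(M)$ for every $s>s^*$ and every $M$.*

**Proof:** Let $f\in\mathcal F^{s'}(M)$ and use the pilot (2.3). Fix $b<\beta(s)$ and $0<\epsilon<a/2$. Take $T=n^{a-2\epsilon}$ and $k\ge1/\epsilon$. Since $a<1/2$, the $m$ of (4.1) tends to infinity.

Outside an event of probability $O(n^{-2})$ we have $T\|g-f\|_s\le Cn^{-\epsilon}$. For large $n$ the ray $g+t(f-g)$, $0\le t\le t^*$, then lies in a fixed class $\mathcal F^s(M')$. On this class there are bounded symmetric estimates with $r_m\le Cm^{-b}$. The class is compact in $\mathcal F^{s_0}$, so $\Gamma\le C\|g-f\|_s^{k+1}$ and $T^{k-1}\Gamma=O(n^{-1})$. By theorem 2 the conditional root mean square of $\hat R-R$ is

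$$O\big(n^{-b-2(1-b)(a-2\epsilon)}+n^{-1}\big). \tag{6.3}$$

The last term of (5.3) has conditional root mean square $o(n^{-1/2})$, as before. Truncating $\tilde\theta_n$ to an interval containing the range of $\theta$ on $\mathcal F^{s'}(M)$ makes the exceptional event negligible in the mean squared error. Letting $b\uparrow\beta(s)$ and $\epsilon\downarrow0$ proves (6.2).

Put $s^*=\inf\{s>s_0:\beta(s)=1/2\}$. Since $\beta\ge0$, letting $s\downarrow s_0$ in (6.2) gives $s^*\le2s_0+d/2$. Strict monotonicity in (i) also follows from (6.2). If uniformly $\sqrt n$ consistent estimates existed on every $\mathcal F^s(M)$, the lemma in the appendix would give $\beta(s)=1/2$. This proves (i).

If $s'>s^*$, choose $s\in(s^*,s')$, so that $\beta(s)=1/2$. For suitable $b$ and $\epsilon$, (6.3) is $o(n^{-1/2})$. By (5.3), $\tilde\theta_n$ is efficient on $\mathcal F^{s'}(M)$.

To obtain a single sequence, choose $M_i$ so that the sets $K_i=\mathcal F^{s^*+1/i}(M_i)$ increase and eventually contain each class in (ii). Choose increasing $N_i$ such that, for $n\ge N_i$, the estimate constructed for $K_i$ has remainder in (2.2) at most $i^{-1}n^{-1/2}$, with probability at least $1-i^{-1}$ throughout $K_i$. Use that estimate when $N_i\le n<N_{i+1}$. □

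For $d=1$ and $\theta=\int(f^{(q)})^2$, Bickel and Ritov (1988) found $s^*=2q+1/4$. Theorem 5 shows that their dichotomy holds for every parameter satisfying (6.1). It also reduces the proof of efficiency to a crude bound. Any estimate with root mean squared error $n^{-1/2+o(1)}$ on the classes $\mathcal F^s(M)$ establishes efficiency for all greater smoothness.

## 7. Behaviour when the conditions fail, and conclusions

Our three counterexamples use the mixtures of Bickel and Ritov (1988). Let $d=1$. Let $e$ be a smooth function supported in $(0,1)$, with $\int e=0$ and $\int e^2=1$. For signs $\omega_0,\dots,\omega_{N-1}$ and small $\rho>0$, put

$$f_\omega(x)=1+\rho\sum_{j<N}\omega_je(Nx-j).$$

Then $\int(f_\omega-1)^2=\rho^2$ and $\|f_\omega-1\|_s\le C\rho N^s$.

Let $\bar P$ be the average of the laws $F_\omega^n$, and let $P$ be the law of the sample when $f=1$. With $\omega,\omega'$ independent and uniform,

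$$E_P\Big(\frac{d\bar P}{dP}\Big)^2=E\Big(1+\frac{\rho^2}{N}\sum_j\omega_j\omega_j'\Big)^n\le\exp\Big(\frac{n^2\rho^4}{2N}\Big). \tag{7.1}$$

So $\bar P$ is contiguous to $P$ if $n^2\rho^4/N$ is bounded.

In each example the efficient variance vanishes at $f=1$ and tends to 0 at $f_\omega$ as $\rho\to0$, uniformly in $\omega$. An estimate efficient on a set containing these densities would thus have error $o_P(n^{-1/2})$ under both $P$ and $\bar P$. Contiguity rules this out if $|\theta(f_\omega)-\theta(1)|$ is at least a fixed multiple of $n^{-1/2}$.

**Example 3** *Compact sets cannot be replaced by balls:* Take $\theta=\int f^2$ on $\mathcal F^{1/4}$. The $U$ statistic based on a histogram with $n$ cells has bias $O(n^{-1/2})$ and variance $O(n^{-1})$ on bounded sets, so (b) holds.

Take $N=n$ and $\rho=\delta n^{-1/4}$. Then $\|f_\omega-1\|_{1/4}\le C\delta$, $n^2\rho^4/N=\delta^4$, and $\theta(f_\omega)-\theta(1)=\delta^2n^{-1/2}$. Hence no estimate is efficient on any ball about 1. By theorem 3, there is nevertheless an efficient estimate on each compact subset of $\mathcal F^{1/4}$. □

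**Example 4** *Flatness cannot be dropped:* Let $X=(V,Y)$, where $V$ has density $f\in\mathcal F^s$, and $Y$ is independent of $V$ and $\mathcal N(\theta(f),1)$, with $\theta(f)=\int f^2$. The mean of the $Y_i$ is uniformly $\sqrt n$ consistent for every $s$.

The efficient variance is at most $\mathrm{Var}_f(2f(V))$. Use the mixture of example 3. The mean of $Y$ moves by only $\delta^2n^{-1/2}$, so contiguity persists. Hence no estimate is efficient on $\mathcal F^s(2)$ for any $s\le1/4$. In this curved model the two thresholds differ. □

**Example 5** *A fixed number of derivatives is not enough:* Fix an integer $q\ge1$. Put $\rho_i=2^{-i/2}$, $N_i=4^{qi}$ and $n_i=2^{(q+1)i}$. Let $Q_i(f)$ be the squared $L_2$ norm of the projection of $f$ on the functions $e(N_ix-j)$, $0\le j<N_i$. Define

$$\theta(f)=\sum_{i\ge1}\rho_i^{q+1}\exp\big(-Q_i(f)/\rho_i^2\big). \tag{7.2}$$

The $l$th derivative of the $i$th term, as a function on $L_2$, has norm $O(\rho_i^{q+1-l})$. So $\theta$ has $q$ bounded continuous derivatives, A holds on $\mathcal F^0$, and $\psi_1=0$. We show in the appendix that (b) also holds on $\mathcal F^0$.

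Now take $n=n_i$, $N=N_i$ and $\rho=\delta\rho_i$. Then $n^2\rho^4/N=\delta^4$ and

$$\theta(1)-\theta(f_\omega)\ge(1-e^{-\delta^2})\,n^{-1/2}.$$

For $s=1/(4q)$ and small $\delta$ we have $f_\omega\in\mathcal F^s(2)$. Hence no estimate is efficient on this compact subset of $\mathcal F^0$. By (2.3) and theorem 3, $2q+2$ bounded derivatives would have sufficed. So the number of derivatives we require is of the right order. □

**Conclusions:**

- For smooth parameters of flat models, given a polynomially consistent pilot, attaining the information bound on compact sets is no harder than attaining the rate $n^{-1/2}$ locally uniformly. The separate bias condition of the classical theory can be dispensed with.
- Resampling fewer than $n$ observations gives access to distributions that were never sampled. Combined with extrapolation, this more than repays the loss in sample size.
- Our results are existence theorems. The sum (3.2) involves heavy cancellation, and we do not claim that it can be approximated by simple Monte Carlo. Finding a practical version, and identifying the curved models in which the conclusion survives, are open problems.

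## Appendix

The passage from tests to estimates below follows Donoho and Liu (1991).

**Lemma:** *Let $U$ be a dominated set of distributions on which $\theta$ is bounded. Suppose that the condition in (c) holds on $U$, or that some estimate is uniformly $\sqrt n$ consistent on $U$. Then some estimate satisfies $\sup_n\sup_UnE(\hat\theta_n-\theta)^2<\infty$.*

**Proof:** We first show that there is an $L$ such that, for every $n$ and $c$, some test $0\le\varphi\le1$ based on $n$ observations satisfies

$$E\varphi\le\tfrac14\ \text{ if }\theta\le c,\qquad E\varphi\ge\tfrac34\ \text{ if }\theta\ge c+Ln^{-1/2}. \tag{A.1}$$

If either hypothesis is empty, a constant test will do.

Under (c) we use the theorem of Le Cam and Kraft (Kraft (1955)). For two dominated families, the maximum over tests of $\inf(E_{P_1}\varphi-E_{P_0}\varphi)$ equals the infimum of $\sup_E|P_0(E)-P_1(E)|$ over their convex hulls. This gives (A.1).

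Under the other assumption, compare the estimate with $c+\frac12Ln^{-1/2}$. This works for all large $n$ if $L$ is large. Increasing $L$ further makes one hypothesis empty for each remaining $n$.

Now put $\ell_j=A(3/2)^jn^{-1/2}$, where $A$ is a large constant. Let $j^*=O(\log n)$ be the first $j\ge0$ for which an interval of length $\ell_j$ contains $\theta(U)$, and start from such an interval.

For $j=j^*,\dots,1$, proceed as follows. The current interval is $[x,x+\ell_j]$. Take $8j$ fresh blocks of $\lceil9L^2/\ell_j^2\rceil$ observations each, and apply to each block the test (A.1) with $c=x+\ell_j/3$. If the average of these tests exceeds $1/2$, discard the lowest third of the interval. Otherwise discard the highest third. The new length is $\ell_{j-1}$. The estimate is the midpoint of the last interval.

The number of observations used is at most

$$72L^2A^{-2}n\sum_{j\ge1}j(4/9)^j+8j^{*2}.$$

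This is at most $n$ if $A$ is large and $n\ge n_0$. For $n<n_0$ use a constant estimate.

By Hoeffding's inequality, the probability that $\theta$ is first lost at step $j$ is at most $\exp\{-2\cdot8j/16\}=e^{-j}$. In that case the final error is at most $\ell_j$. If $\theta$ is never lost, the error is at most $\ell_0$. So the mean squared error is at most

$$\frac{A^2}{n}\sum_{j\ge0}\Big(\frac{9}{4e}\Big)^j=O(n^{-1}).\qquad\square$$

**Proof of (2.3):** Take a kernel estimate with a smooth compactly supported kernel of order greater than $s'$ and bandwidth $n^{-1/(2s'+d)}$. Its bias is $O(n^{-s'/(2s'+d)})$ uniformly on $\mathcal F^{s'}(M)$. By Bernstein's inequality on a grid of polynomial size, its supremum norm error is $O(n^{-s'/(2s'+d)}\log n)$ outside an event of probability $O(n^{-2})$. See also Giné and Nickl (2016, chapter 5).

Move the estimate to the nearest point of a finite $n^{-1}$ net of $\mathcal F^{s'}(M)$ in the supremum norm. The order of the error is unchanged. Then (2.3) follows from the interpolation inequality

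$$\|h\|_s\le C\|h\|_0^{1-s/s'}\|h\|_{s'}^{s/s'}.\qquad\square$$

**Property (b) in example 5:** Let $\hat Q_i$ be the $U$ statistic of degree 2 whose kernel is that of the projection defining $Q_i$. It is unbiased. If $f\le M$, its variance is at most $C(N_in^{-2}+Q_in^{-1})$.

Estimate (7.2) by omitting the terms with $n_i>n$ and replacing $Q_i$ by $\max(\hat Q_i,0)$ in the others. Since $\rho_i^{q+1}=n_i^{-1/2}$, the omitted terms sum to $O(n^{-1/2})$.

For $x\ge0$ and real $y$,

$$|e^{-\max(y,0)}-e^{-x}|\le\frac{3|y-x|}{1+x},$$

as one sees by treating $y\ge x/2$ and $y<x/2$ separately. Apply this with $x=Q_i/\rho_i^2$ and $y=\hat Q_i/\rho_i^2$. The root mean squared error of the $i$th retained term is then at most

$$C\rho_i^{q+1}\Big(\frac{\sqrt{N_i}}{n\rho_i^2}+\frac{1}{\rho_i\sqrt n}\Big)=C\Big(\frac{\sqrt{n_i}}{n}+\frac{\rho_i^q}{\sqrt n}\Big).$$

The sum over $n_i\le n$ is $O(n^{-1/2})$. □
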